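\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Fourth-Root Parallel Time for Linear Losses\\ via Barrier-Damped Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How quickly can a parallel computer train a linear model on $N$ samples to the optimal error $O(1/\sqrt N)$? Accelerated gradient methods take a number of sequential steps proportional to the square root of the condition number. Smoothing combined with Newton steps reduces this to a cube root. We obtain a fourth root, with only polylogarithmic dependence on the dimension. For every smooth convex loss of a linear predictor, this gives parallel time $\tilde O(N^{1/8})$ with near-linear total work, and so a linear speedup on up to $N^{7/8}$ machines. For nonsmooth losses such as the hinge loss, it gives parallel time $\tilde O(N^{1/4})$ with polynomial work. As a consequence, halfspaces with margin $\gamma$ are PAC learnable in parallel time $\tilde O(\gamma^{-1/2})$, improving on $\tilde O(\gamma^{-2/3})$. The algorithm is a primal-dual proximal method in which an interior-point barrier acts as friction. The friction allows so few examples to change curvature in one step that the step can be computed with a single matrix inverse.
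\end{abstract}

\section{Setup}
We study stochastic convex optimization with \emph{linear losses}:
\begin{align}
\min_{w\in W}F(w):=\E_{(x,\ell)\sim\D}[\ell(x\cdot w)],\qquad W=\{w\in\R^d:\|w\|\le D\}.\label{eq:objective}
\end{align}
A sample consists of a feature vector with $\|x\|\le1$ and a convex $G$-Lipschitz function $\ell:\R\to\R$, which incorporates the label. We call the problem \emph{smooth} if every $\ell'$ is $L$-Lipschitz. Logistic and Huber regression are smooth, while support vector machines and quantile regression are not. Let $w_\star$ minimize \eqref{eq:objective}. From $N$ independent samples, stochastic gradient descent (SGD) finds $\hat w$ with the minimax suboptimality $\E[F(\hat w)-F(w_\star)]=O(GD/\sqrt N)$, but it takes $N$ sequential steps. We want the same suboptimality in as little parallel time as possible.

Our model is a randomized shared-memory computer operating on real numbers. Arithmetic, comparisons, square roots, exponentials, and evaluations of $\ell$ or of a subgradient $\ell'$ have unit cost. The \emph{work} of an algorithm is its total number of operations, and its \emph{depth} is its running time with unlimited processors. We count $d$ processors as one machine, so that a machine handles a sample in $\tilde O(1)$ time. The running time on $m$ machines is then $O(\text{work}/(md)+\text{depth})$. Thus an algorithm with work $\tilde O(Nd)$ has a \emph{linear speedup} over SGD for all $m\le N/\text{depth}$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters. We assume that $G$, $D$ and $L$ are known.

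Cutkosky and Busa-Fekete \cite{CB18} obtain a linear speedup for $m<\sqrt N$. They use variance reduction to move almost all of the computation into parallel batch gradients, leaving a serial phase on about $\sqrt N$ samples. Their implementation is built for linear losses, but their analysis makes no use of this structure. We show that it allows a problem on $\sqrt N$ samples, like the one in their serial phase, to be solved in the \emph{fourth root} of the serial time. Specifically, we reach the minimax suboptimality with the following resources (Theorem \ref{thm:main}).
\begin{itemize}
\item For smooth problems with $LD/G=O(1)$: depth $\tilde O(N^{1/8})$ and work $\tilde O(Nd)$.
\item Without smoothness: depth $\tilde O(N^{1/4})$ and work $\tilde O(N^{5/4}d)$, or depth $\tilde O(N^{1/3})$ and work $\tilde O(Nd)$.
\end{itemize}
Both results come from a solver that minimizes a regularized sum of linear losses with condition number $\kappa$ to high accuracy in depth $\tilde O(\kappa^{1/4})$ (Theorem \ref{thm:solver}).

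\section{Prior Work}
Accelerated minibatch SGD \cite{DGSX12,CSSS11} has depth $\tilde O(N^{1/4})$ on smooth problems, and depth $\tilde O(N^{1/2})$ on nonsmooth linear losses after smoothing \cite{Nes05}. For \emph{general} convex losses in high dimension, these exponents are optimal among methods that access the losses through gradient and proximal oracles \cite{WWSMS18}. Streaming versions of SVRG \cite{JZ13,FGKS15,CB18} need far less communication but have larger depth. Other methods pay for the dimension. The depth in \cite{JST24} is $\tilde O(d^{1/3}N^{1/3})$, and interior-point methods need about $\sqrt{\min(N,d)}$ iterations \cite{Ren88,LS14}.

The best dimension-free exponents we know of follow from ball acceleration \cite{CJJ20}. If $|\ell'''|\le\ell''/r$, that method needs $\tilde O(1+(D/r)^{2/3})$ linear system solves. This already settles logistic regression with $D=O(1)$. A general loss must first be convolved with a kernel of width $r$. Keeping the error at $N^{-1/2}$ requires $r\approx N^{-1/4}$ in the smooth case and $r\approx N^{-1/2}$ otherwise, which gives depths $N^{1/6}$ and $N^{1/3}$. See Table \ref{tbl:compare}.

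For learning halfspaces with margin $\gamma$, Long and Servedio \cite{LS13} obtained depth $\tilde O(1/\gamma)$. Karmarkar, O'Carroll and Sidford \cite{KO26} recently improved this to $\tilde O(\gamma^{-2/3})$, which matches a lower bound on the number of matrix-vector products that a deterministic algorithm needs to find a separating hyperplane \cite{KS25}. Their algorithm returns such a hyperplane. Ours returns a majority vote of halfspaces, so our improvement concerns the learning problem.

We borrow several tools. Our iteration is a variant of the proximal method of multipliers \cite{Roc76}, which has been combined with barriers before \cite{PG21}. We use the entropic barrier of Bubeck and Eldan \cite{BE15}. The view of curvature as friction comes from Hessian-driven damping \cite{AABR02}, and our step-size search is in the style of Monteiro and Svaiter \cite{MS10}. The observation that few weights change in an interior-point step goes back to Karmarkar \cite{Kar84}, who used it to make each iteration cheaper. We use it to make the iterations fewer. The new ingredients are the potential in Proposition \ref{prop:energy} and the argument of Section \ref{sec:step}.

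Section \ref{sec:overview} explains where the fourth root comes from. Sections \ref{sec:damped} and \ref{sec:step} analyze a single step, and Section \ref{sec:solver} assembles the solver. Section \ref{sec:complexity} derives the learning guarantees, and Section \ref{sec:impl} accounts for the cost of the subroutines. Supporting proofs are in the appendix.

\begin{table}[t]
\caption{Depth needed for suboptimality $N^{-1/2}$ on linear losses in arbitrary dimension, ignoring logarithms and treating $G,D,L$ as constants. A star marks work $\tilde O(Nd)$.}\label{tbl:compare}
\centering
\begin{tabular}{l|c|c}
\toprule
Method&Smooth&Nonsmooth\\
\midrule
SVRG with online learning \cite{CB18}&$N^{1/2}$ *&--\\
accelerated minibatch SGD \cite{CSSS11,Nes05}&$N^{1/4}$ *&$N^{1/2}$ *\\
smoothing and ball acceleration (implied by \cite{CJJ20})&$N^{1/6}$&$N^{1/3}$\\
\textbf{This paper}&$N^{1/8}$ *&$N^{1/4}$, or $N^{1/3}$ *\\
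\bottomrule
\end{tabular}
\end{table}

\section{Overview of Approach}\label{sec:overview}
Consider a regularized problem on $n$ examples, scaled so that the regularizer has curvature $1$, the losses have curvature at most $1$, and $\|x_i\|^2\le\kappa/n$. The primal-dual proximal point method with step size $1/T$ converges in $\tilde O(T)$ steps. Each step is a nonlinear equation whose Jacobian has the form
\[
I+\sum_{i=1}^nh_ix_ix_i^\top,\qquad0\le h_i\le T^{-2}.
\]
If $T^2\gg\kappa$, this is close to the identity and the step is easy. That recovers the usual square root. Now suppose that only a fraction $p$ of the weights $h_i$ change noticeably during the step. Those examples perturb the Jacobian by at most $p\kappa/T^2$. If this is small, we can solve the equation using the inverse of the initial Jacobian, and matrix inversion has polylogarithmic depth. We arrange that $p\approx T^{-2}$, which permits $T^4\approx\kappa$.

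The analysis has four parts:
\begin{enumerate}
\item We smooth each loss with a barrier and find a potential that drops whenever a weight changes (Section \ref{sec:damped}). We call this extra drop the \emph{dissipation} of the step.
\item We show that a step with small dissipation can be computed in polylogarithmic depth (Section \ref{sec:step}).
\item We lengthen each step until either its size reaches $1/T$ or its dissipation becomes large. Each outcome can occur only $O(T)$ times before the error bound halves (Section \ref{sec:solver}).
\item We use variance reduction so that the solver only sees $O(\kappa)$ examples at a time, which controls the work (Section \ref{sec:complexity}).
\end{enumerate}

\section{Barrier-Damped Proximal Steps}\label{sec:damped}
Call $\ell$ a \emph{$(\beta,M)$-loss} if
\[
\ell(u)=\max_z\Big\{zu-\frac{z^2}{2\beta}-\psi(z)\Big\},
\]
where $\psi$ is convex and piecewise linear with at most $M$ pieces on a compact interval, and is $+\infty$ elsewhere. Such a loss is convex and $\beta$-smooth, and $\ell'(u)$ is the maximizer. The Huber loss has $M=1$. Lemma \ref{lem:surrogate} will reduce arbitrary losses to this form. Our core problem is
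\begin{align}
\min_{w\in\R^d}\ \tfrac12\|w\|^2+c\cdot w+\sum_{i=1}^n\ell_i(x_i\cdot w),\qquad\|x_i\|^2\le\frac\kappa n,\label{eq:core}
\end{align}
where $\kappa\ge1$ and the $\ell_i$ are $(1,M)$-losses with explicitly given $\psi_i$. Choose $B\ge1$ so that $\|c\|\le B$ and the domain of each $\psi_i$ lies in $[-B,B]$. If a domain is a single point, then $\ell_i$ is affine and we absorb it into $c$. So we may assume that all domains have positive length.

Let $X$ have rows $x_i$, and let $w_\circ$ solve \eqref{eq:core}. Put $z_{\circ,i}=\ell_i'(x_i\cdot w_\circ)$ and $s_\circ=Xw_\circ-z_\circ$. Then
\begin{align}
w_\circ=-(c+X^\top z_\circ),\qquad z_\circ=Xw_\circ-s_\circ,\qquad s_{\circ,i}\in\partial\psi_i(z_{\circ,i}).\label{eq:kkt}
\end{align}
Only the last condition is nonlinear. To smooth it, fix a \emph{temperature} $\theta>0$, and let $\mu_{i,\theta}(s)$ be the mean of the probability density proportional to $\exp((sz-\psi_i(z))/\theta)$. We omit $\theta$ when it is clear, and write $\mu$ for the coordinatewise map.

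\begin{lemma}\label{lem:scalar}
For every $i$ and $\theta>0$:
\begin{enumerate}
\item[(a)] There is a positive $1$-Lipschitz function $r_i$ such that $\mu_i'(s)=\theta/r_i(s)^2\le B^2/\theta$.
\item[(b)] For any $s$, the quantity $S_\theta=(s-s_{\circ,i})(\mu_{i,\theta}(s)-z_{\circ,i})$ satisfies $S_\theta+\theta\ge0$ and $S_{\theta/2}\le2(S_\theta+\theta)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:scalar}.

The \emph{state} of our algorithm is a triple $(w,z,\bar s)\in\R^d\times\R^n\times\R^n$, and we always write $\bar z=\mu(\bar s)$. A \emph{candidate} with step size $\eta\in(0,1)$ is a pair $(w^+,t)\in\R^d\times\R^n$. It determines
\begin{align}
\bar s^+=\bar s+t,\qquad\bar z^+=\mu(\bar s^+),\qquad s^+=\bar s+\frac{\bar s^+-\bar s}\eta,\qquad z^+=\bar z+\frac{\bar z^+-\bar z}\eta.\label{eq:dilate}
\end{align}
Accepting the candidate moves the state to $(w^+,z^+,\bar s^+)$. Thus $(\bar s,\bar z)$ is a running average of the pairs $(s^+,z^+)$, and it is this average that we keep on the graph of $\mu$. The \emph{residual} $e=(e_w,e_z)$ of a candidate is defined by
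\begin{align}
w^+&=(1-\eta)w-\eta(c+X^\top z^+)+e_w,\label{eq:w}\\
z^+&=(1-\eta)z+\eta(Xw^+-s^+)+e_z.\label{eq:z}
\end{align}
When $e=0$, this is an implicit step toward a solution of \eqref{eq:kkt}. Define the potential of a state and the dissipation of a candidate by
\begin{align*}
V&=\tfrac12\|w-w_\circ\|^2+\tfrac12\|z-z_\circ\|^2+(\bar s-s_\circ)\cdot(\bar z-z_\circ)+n\theta,\\
\Gamma&=\tfrac12\|w^+-w\|^2+\tfrac12\|z^+-z\|^2+\tfrac1\eta(\bar s^+-\bar s)\cdot(\bar z^+-\bar z).
\end{align*}
By Lemma \ref{lem:scalar}, $V$ is at least the sum of its first two terms, and every term of $\Gamma$ is nonnegative.

\begin{proposition}\label{prop:energy}
For every candidate, the potential of the resulting state satisfies
\[
V^+\le(1-\eta)(V-\Gamma)+\eta n\theta+\frac{\|e\|^2}{2\eta}.
\]
\end{proposition}
\begin{proof}
Let $p=(w-w_\circ,z-z_\circ)$ and $S=(\bar s-s_\circ)\cdot(\bar z-z_\circ)$, and define $p^+,S^+$ likewise. Subtract \eqref{eq:kkt} from \eqref{eq:w}--\eqref{eq:z} and take the inner product with $p^+$. The terms containing $X$ cancel, leaving
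\[
\|p^+\|^2=(1-\eta)\,p\cdot p^+-\eta(s^+-s_\circ)\cdot(z^+-z_\circ)+e\cdot p^+.
\]
Since $\bar s^+=(1-\eta)\bar s+\eta s^+$, and similarly for $\bar z^+$, expanding $S^+$ gives
\[
S^+=(1-\eta)S+\eta(s^+-s_\circ)\cdot(z^+-z_\circ)-\tfrac{1-\eta}\eta(\bar s^+-\bar s)\cdot(\bar z^+-\bar z).
\]
Add these identities and use $2p\cdot p^+=\|p\|^2+\|p^+\|^2-\|p^+-p\|^2$:
\[
\tfrac12\|p^+\|^2+S^+=(1-\eta)\big(\tfrac12\|p\|^2+S-\Gamma\big)+e\cdot p^+-\tfrac\eta2\|p^+\|^2.
\]
The last two terms sum to at most $\|e\|^2/(2\eta)$.
\end{proof}

The factor $1/\eta$ in $\Gamma$ is the source of our speedup, because it makes changes of curvature expensive. From now on write $r_i=r_i(\bar s_i)$ and $\rho_i=|t_i|/r_i$. Integrating $\mu_i'(\bar s_i+y)\ge\theta/(r_i+|y|)^2$ gives
\begin{align}
\Gamma\ge\tfrac12\|w^+-w\|^2+\tfrac12\|z^+-z\|^2+\frac\theta\eta\sum_{i=1}^n\frac{\rho_i^2}{1+\rho_i}.\label{eq:diss}
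\end{align}
Call index $i$ \emph{calm} for the candidate if $\rho_i\le1/40$. By \eqref{eq:diss},
\begin{align}
\#\{i\text{ not calm}\}\le2000\,\eta\Gamma/\theta.\label{eq:count}
\end{align}

\section{Computing a Step with Small Dissipation}\label{sec:step}
Fix a state and a temperature, and set
\[
T=100\kappa^{1/4},\qquad\eta_0=\frac1{100\sqrt\kappa},\qquad\delta=\frac{n\theta}T.
\]
We only use step sizes $\eta\in[\eta_0,1/T]$. The choice of $T$ enters through the following fact about sets of indices $J$:
\begin{align}
|J|\le\frac{10^6\eta\delta}\theta\quad\Longrightarrow\quad\eta^2\sum_{i\in J}\|x_i\|^2\le\frac{10^6\eta^3\kappa}T\le\frac{10^6\kappa}{T^4}=\frac1{100}.\label{eq:trace}
\end{align}

We first eliminate $t$. With $u=x_i\cdot w^+$, coordinate $i$ of the equation $e_z=0$ reads
\begin{align}
t_i+\frac{\mu_i(\bar s_i+t_i)-\bar z_i}\eta=\eta(u-\bar s_i)+(1-\eta)z_i-\bar z_i.\label{eq:scalar}
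\end{align}
The left side vanishes at $0$ and has slope at least $1$, so there is a unique solution $t_i(u)$. Let $z_i^+(u)$ be the corresponding value in \eqref{eq:dilate}. With $\mu_i'$ evaluated at $\bar s_i+t_i(u)$, we have
\begin{align}
\frac{dt_i}{du}=\frac{\eta^2}{\eta+\mu_i'},\qquad h_i(u):=\eta\frac{dz_i^+}{du}=\frac{\eta^2\mu_i'}{\eta+\mu_i'}\in(0,\eta^2].\label{eq:h}
\end{align}
The remaining equation $e_w=0$ is $\Res(w^+)=0$, where
\[
\Res(v)=v-(1-\eta)w+\eta c+\eta\sum_iz_i^+(x_i\cdot v)\,x_i.
\]
This map is the gradient of a strongly convex function, so exactly one candidate has zero residual. Denote its first component by $w(\eta)$ and its dissipation by $\Gamma(\eta)$.

We solve $\Res=0$ with the Jacobian frozen at $t=0$. Define
\[
\bar\mu_i'=\frac\theta{r_i^2},\qquad\bar h_i=\frac{\eta^2\bar\mu_i'}{\eta+\bar\mu_i'},\qquad H=I+\sum_i\bar h_ix_ix_i^\top,\qquad\|v\|_H^2=v^\top Hv.
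\]

\begin{proposition}\label{prop:frozen}
Suppose either that $\eta=\eta_0$, or that $\Gamma(\eta)\le3\delta$ and $\|v-w(\eta)\|_H^2\le200\delta$. Then $\Res(v)=\tilde H(v-w(\eta))$ for a symmetric matrix $\tilde H$ with $\frac89H\preceq\tilde H\preceq\frac{10}9H$.
\end{proposition}
\begin{proof}
Take $\tilde H=I+\sum_i\tilde h_ix_ix_i^\top$, where $\tilde h_i$ is the average of $h_i$ between $x_i\cdot w(\eta)$ and $x_i\cdot v$. We always have $|\tilde h_i-\bar h_i|\le\eta^2$. If $\eta=\eta_0$, this gives $\|\tilde H-H\|\le10^{-4}$ and we are done.

For the second case, call $[-r_i/20,r_i/20]$ the \emph{zone} of index $i$. For $t_i$ in the zone, Lemma \ref{lem:scalar}(a) gives $\mu_i'(\bar s_i+t_i)/\bar\mu_i'\in[0.9,10/9]$, and hence $|h_i-\bar h_i|\le\bar h_i/9$.

Suppose that $i$ is calm for the exact candidate, but $t_i(x_i\cdot v)$ is outside the zone. As $u$ moves from $x_i\cdot w(\eta)$ to $x_i\cdot v$, the value $t_i(u)$ crosses an interval of length $r_i/40$ inside the zone. By \eqref{eq:h},
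\[
\bar h_i\big(x_i\cdot(v-w(\eta))\big)^2\ge\frac{\eta^2\bar\mu_i'}{\eta+\bar\mu_i'}\left(\frac{r_i}{40}\cdot\frac{0.9(\eta+\bar\mu_i')}{\eta^2}\right)^2\ge\frac\theta{2000\eta}.
\]
So there are at most $2000\eta\cdot200\delta/\theta$ such indices. Let $J$ consist of these and the indices that are not calm. By \eqref{eq:count}, $J$ satisfies the hypothesis of \eqref{eq:trace}. For $i\notin J$, the monotone function $t_i$ stays in the zone, so $|\tilde h_i-\bar h_i|\le\bar h_i/9$. Therefore
\[
\pm(\tilde H-H)\preceq\tfrac19(H-I)+\tfrac1{100}I\preceq\tfrac19H.\qedhere
\]
\end{proof}

To use this we need a starting point near $w(\eta)$. A shorter step from the same state provides one.

\begin{proposition}\label{prop:warm}
Let $\eta'\in[\eta/2,\eta]$, and suppose that $\Gamma(\eta),\Gamma(\eta')\le3\delta$. Then $\|w(\eta')-w(\eta)\|_H^2\le145\delta$, where $H$ is the matrix for step size $\eta$.
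\end{proposition}
\begin{proof}
Put $y=w(\eta')-w(\eta)$. Both points are within $\sqrt{6\delta}$ of $w$, so $\|y\|^2\le24\delta$. Write $b=z^+-z$ for the exact candidate at $\eta$, and use primes for the one at $\eta'$. Equation \eqref{eq:z} gives $x_i\cdot w(\eta)=z_i+\bar s_i+(b_i+t_i)/\eta$, and likewise for $\eta'$. Hence
\[
\eta|x_i\cdot y|\le|b_i|+|t_i|+2|b_i'|+2|t_i'|.
\]
By Cauchy--Schwarz and $\bar h_i\le\min(\eta^2,\eta\theta/r_i^2)$,
\[
\bar h_i(x_i\cdot y)^2\le10\Big(b_i^2+\frac\theta\eta\rho_i^2+b_i'^2+\frac\theta{\eta'}\rho_i'^2\Big).
\]
By \eqref{eq:diss}, the indices that are calm for both candidates contribute at most $20(\Gamma(\eta)+\Gamma(\eta'))\le120\delta$ in total. There are at most $12000\eta\delta/\theta$ other indices. By \eqref{eq:trace}, they contribute at most $\|y\|^2/100\le\delta$.
\end{proof}

\section{The Solver}\label{sec:solver}
Let $\varepsilon\in(0,1)$ be the target accuracy, and let $Q=2+n+d+M+\kappa+B+1/\varepsilon$. We write $\poly$ for a quantity bounded by a fixed power of $Q$. The temperature will stay in $[\varepsilon^2/(12n),B^2\kappa]$. The next lemma, proved in Appendix \ref{app:stable}, lets us work with approximate steps.

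\begin{lemma}\label{lem:stable}
Suppose the state has $V\le13nB^2\kappa$, and consider a candidate with $\eta\in[\eta_0,1/T]$ and $\|e\|\le1$. Then $\|w^+-w(\eta)\|\le\|e\|$, and $\|s^+\|\le\poly$ regardless of $\bar s$. If also $\|\bar s\|\le\poly$, then $|\Gamma-\Gamma(\eta)|\le\poly\cdot\|e\|$, and $\Gamma(\cdot)$ is $\poly$-Lipschitz on $[\eta_0,1/T]$.
\end{lemma}

Call a candidate \emph{accurate} if $\|e\|\le\zeta:=Q^{-C}$. We take the absolute constant $C$ large enough that, at every temperature and for every accurate candidate covered by Lemma \ref{lem:stable},
\begin{align}
\zeta^2\le2\eta_0^2n\theta,\qquad(1+\kappa)\zeta^2\le\delta,\qquad|\Gamma-\Gamma(\eta)|\le\delta.\label{eq:zeta}
\end{align}

The subroutine $\textsc{Try}(\eta,v)$ builds a symmetric operator $P$ with $\frac45H^{-1}\preceq P\preceq\frac54H^{-1}$. It then repeats $v\gets v-P\Res(v)$ for $O(\log Q)$ iterations, solving each equation \eqref{eq:scalar} with $O(\log Q)$ bisection steps. It returns the resulting candidate $(v,t)$ if that candidate is accurate, and reports failure otherwise. Section \ref{sec:impl} shows that $P$ can be built with failure probability $Q^{-C'}$ for any constant $C'$, and that a call has depth $\tilde O(1)$ and work $\tilde O((n+\kappa)d+nM)$.

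\begin{algorithm}[t]
\caption{Barrier-Damped Proximal Method}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $(w,z,\bar s)\gets(0,0,0)$ and $\theta\gets B^2\kappa$.
\Loop\Comment{one phase}
\While{the step sizes accepted in this phase sum to less than $3$}
\State $\eta_{\rm lo}\gets\eta_0$, \ $\eta_{\rm hi}\gets\infty$, \ $(w^+,t)\gets\textsc{Try}(\eta_0,w)$.
\While{$\eta_{\rm lo}<1/T$ and $(w^+,t)$ has dissipation less than $\delta=n\theta/T$}
\State $\eta\gets\min\{2\eta_{\rm lo},\ 1/T,\ (\eta_{\rm lo}+\eta_{\rm hi})/2\}$ and call $\textsc{Try}(\eta,w^+)$.
\State On success, replace $(w^+,t)$ and set $\eta_{\rm lo}\gets\eta$. On failure, set $\eta_{\rm hi}\gets\eta$.
\EndWhile
\State Accept $(w^+,t)$ with step size $\eta_{\rm lo}$.
\EndWhile
\State \textbf{if} $6n\theta\le\varepsilon^2$ \textbf{then return} $w$.
\State $\theta\gets\theta/2$. Keep $(w,z,\bar s)$ and recompute $\bar z=\mu(\bar s)$.
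\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
With probability at least $1-\varepsilon$, Algorithm \ref{alg:main} returns a point within distance $\varepsilon$ of the solution of \eqref{eq:core}, using
\[
\text{depth }\tilde O(\kappa^{1/4})\qquad\text{and}\qquad\text{work }\tilde O\big(\kappa^{1/4}((n+\kappa)d+nM)\big).
\]
\end{theorem}
\begin{proof}
Assume that every $P$ is built correctly. We will show that there are then $O(T\log^2Q)$ calls to \textsc{Try}, so a union bound justifies the assumption. A run that exceeds this budget is stopped.

\emph{The potential.} From \eqref{eq:kkt} and $\|X\|^2\le\kappa$, we have $\|z_\circ\|\le B\sqrt n$, $\|w_\circ\|\le2B\sqrt{\kappa n}$ and $\|s_\circ\|\le3B\kappa\sqrt n$. Since $\|\bar z\|\le B\sqrt n$, initially $V\le10n\theta$.

Suppose a phase starts with $V\le13n\theta$. By Proposition \ref{prop:energy} and \eqref{eq:zeta}, each accepted step satisfies
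\begin{align}
V^+\le(1-\eta)(V-\Gamma)+2\eta n\theta.\label{eq:progress}
\end{align}
So $V\le13n\theta$ throughout the phase, and at its end $V\le(2+11e^{-3})n\theta\le3n\theta$. By Lemma \ref{lem:scalar}(b), halving the temperature leaves a potential of at most $2V+n\theta/2\le13n(\theta/2)$. This completes an induction over phases. There are $O(\log Q)$ phases, and at termination $\|w-w_\circ\|^2\le6n\theta\le\varepsilon^2$. Also, $\bar s$ is always a convex combination of $0$ and earlier values of $s^+$, so all of Lemma \ref{lem:stable} applies throughout.

\emph{The number of steps.} Every accepted step has $\eta=1/T$ or $\Gamma\ge\delta$. The step sizes in a phase sum to at most $4$, so at most $4T$ steps are of the first kind. Summing \eqref{eq:progress} and using $V\ge0$ gives $\frac12\sum\Gamma\le21n\theta$. So at most $42T$ steps are of the second kind.

\emph{When \textsc{Try} succeeds.} Under the hypotheses of Proposition \ref{prop:frozen},
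\[
\|v-P\Res(v)-w(\eta)\|_H\le\big(\tfrac14+\tfrac54\cdot\tfrac19\big)\|v-w(\eta)\|_H\le\tfrac12\|v-w(\eta)\|_H.
\]
Since $\mu_i'\le\poly$, bisection makes the error in each update at most $\zeta'$ in the $H$-norm, for any prescribed $\zeta'=1/\poly$. If $\zeta'\le\sqrt\delta$, the hypotheses are preserved, and after $O(\log Q)$ iterations $\|v-w(\eta)\|_H\le3\zeta'$. The residual is a $\poly$-Lipschitz function of the candidate, so for small enough $\zeta'$ the result is accurate.

In particular, the call with $\eta_0$ succeeds. At every later call, $\Gamma(\eta_{\rm lo})\le2\delta$ by \eqref{eq:zeta}. If also $\Gamma(\eta)\le3\delta$, then Proposition \ref{prop:warm}, Lemma \ref{lem:stable} and $\|H\|\le1+\kappa$ put the starting point within $H$-distance $(\sqrt{145}+1)\sqrt\delta\le\sqrt{200\delta}$ of $w(\eta)$. Hence a failure implies $\Gamma(\eta)>3\delta$.

\emph{The length of a search.} Until the first failure, $\eta_{\rm lo}$ doubles or reaches $1/T$. After it, each call halves $\eta_{\rm hi}-\eta_{\rm lo}$. While the search continues, we have $\Gamma(\eta_{\rm lo})\le2\delta$ and $\Gamma(\eta_{\rm hi})>3\delta$, so Lemma \ref{lem:stable} gives $\eta_{\rm hi}-\eta_{\rm lo}\ge1/\poly$. Each search therefore makes $O(\log Q)$ calls.
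\end{proof}

\section{Statistical and Computational Complexity}\label{sec:complexity}
Each step of Algorithm \ref{alg:main} touches every example. To save work, we alternate batch gradients with a small problem as in \cite{CB18}, using our solver in place of the serial online learner. Let $f_j(w)=\ell_j(x_j\cdot w)$ be convex and $\beta$-smooth, and consider minimizing
\[
\Phi(w)=\hat F(w)+\tfrac\lambda2\|w-y\|^2,\qquad\hat F=\frac1b\sum_{j=1}^bf_j,
\]
over the unit ball. Given an anchor $v$ in the ball, draw indices $j_1,\dots,j_n$ independently and uniformly, and set
\begin{align}
v^+=\argmin_{\|w\|\le1}\ \frac1n\sum_{i=1}^n\big(f_{j_i}(w)-\nabla f_{j_i}(v)\cdot w\big)+\nabla\hat F(v)\cdot w+\tfrac\lambda2\|w-y\|^2.\label{eq:vr}
\end{align}
This is the local problem of DANE \cite{SSZ14}, posed on a fresh subsample.

\begin{proposition}\label{prop:vr}
If $n\ge16\beta/\lambda$, then $\E[\Phi(v^+)]-\min\Phi\le\frac14(\Phi(v)-\min\Phi)$.
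\end{proposition}

Call a $(\beta,M)$-loss \emph{efficient} if it is $1$-Lipschitz, its derivative costs $\tilde O(1)$ work, and the pieces of $\psi$ can be listed in $\tilde O(M)$ work and $\tilde O(1)$ depth.

\begin{proposition}\label{prop:erm}
Let the $\ell_j$ be efficient $(\beta,M)$-losses, and let $\|x_j\|\le1$, $\|y\|\le3$ and $\kappa=\beta/\lambda\ge1$. We can find a point in the unit ball within expected distance $\varepsilon$ of the minimizer of $\Phi$, in depth $\tilde O(\kappa^{1/4})$ and work $\tilde O(bd+\kappa^{5/4}(d+M))$. The dependence on $1/\varepsilon$ is polylogarithmic.
\end{proposition}

Both propositions are proved in Appendix \ref{app:vr}. For general losses we use the following approximations, proved in Appendix \ref{app:surrogate}.

\begin{lemma}\label{lem:surrogate}
Let $\ell$ be convex and $1$-Lipschitz, and let $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\ell$ is $\beta$-smooth, we can construct an efficient $(\beta,\lceil\sqrt{\beta/\epsilon}\rceil)$-loss $\tilde\ell$ with $|\tilde\ell-\ell|\le\epsilon$ on $[-1,1]$.
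\item[(b)] In general, we can sample in $\tilde O(1)$ work an efficient $(1/\epsilon,1)$-loss $\tilde\ell$ such that, up to an additive constant, $\E[\tilde\ell]$ is within $2\epsilon$ of $\ell$ on $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
From $N$ samples we can compute $\hat w\in W$ with
\[
\E[F(\hat w)-F(w_\star)]=O\left(\frac{GD}{\sqrt N}\right)
\]
using the following resources.
\begin{enumerate}
\item[(a)] For a smooth problem, let $\kappa=\max(1,LD\sqrt N/G)$. The depth is $\tilde O(\kappa^{1/4})$ and the work is $\tilde O(Nd+\kappa^{5/4}d+\kappa^{7/4})$. If $LD/G=O(1)$, these are $\tilde O(N^{1/8})$ and $\tilde O(Nd)$, so the time on $m\le N^{7/8}$ machines is $\tilde O(N/m)$.
\item[(b)] For any problem and any integer $1\le R\le\sqrt N$, the depth is $\tilde O(N^{1/4}R^{1/2})$ and the work is $\tilde O(Nd+N^{5/4}R^{-3/2}d)$. Taking $R=1$ gives depth $\tilde O(N^{1/4})$. Taking $R=\lfloor N^{1/6}\rfloor$ gives time $\tilde O(N/m)$ on $m\le N^{2/3}$ machines.
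\end{enumerate}
\end{theorem}
\begin{proof}
Rescale so that $G=D=1$, which turns $L$ into $LD/G$, and put $\epsilon=N^{-1/2}$. Replace each loss using the corresponding part of Lemma \ref{lem:surrogate}. In case (a) take $\beta=\max(L,\epsilon)$ and $R=1$. In case (b), $\beta=1/\epsilon$. This changes suboptimalities by at most $4\epsilon$, so we keep the notation $F,w_\star$ for the new problem.

We run the accelerated proximal point method \cite{Gul92} on minibatches, with the stability analysis of \cite{BE02,WWS17}. Let $\lambda=\epsilon R^2$, $b=\lfloor N/R\rfloor$, $\alpha_k=2/(k+1)$ and $w_0=v_0=0$. For $k=1,\dots,R$, let $\hat F_k$ be the average of $b$ fresh losses, and set
\begin{gather*}
y_k=(1-\alpha_k)w_{k-1}+\alpha_kv_{k-1},\qquad w_k\approx\argmin_{w\in W}\hat F_k(w)+\tfrac\lambda2\|w-y_k\|^2,\\
v_k=w_{k-1}+(w_k-w_{k-1})/\alpha_k.
\end{gather*}
Here $y_1=0$, and for $k\ge2$ the vector $y_k-w_{k-1}$ is a fraction of $w_{k-1}-w_{k-2}$. Thus $\|y_k\|\le3$.

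First suppose that $w_k$ is the exact minimizer. By inequality \eqref{eq:stability} in Appendix \ref{app:vr}, replacing one sample moves it by at most $2/(\lambda b)$. Exchanging that sample with an independent one shows that $\E[F(w_k)-\hat F_k(w_k)]\le2/(\lambda b)$. Now use strong convexity to compare $w_k$ with $(1-\alpha_k)w_{k-1}+\alpha_kw_\star$, which is independent of $\hat F_k$. Writing $\Delta_k=\E[F(w_k)-F(w_\star)]$, we get
\[
\Delta_k+\frac{\lambda\alpha_k^2}2\E\|v_k-w_\star\|^2\le(1-\alpha_k)\Delta_{k-1}+\frac{\lambda\alpha_k^2}2\E\|v_{k-1}-w_\star\|^2+\frac2{\lambda b}.
\]
The left side is the expectation of a $(1+2\lambda)$-Lipschitz function of $w_k\in W$. So if we compute $w_k$ by Proposition \ref{prop:erm} to inverse polynomial accuracy, the same bound holds with $3/(\lambda b)$ as its last term. Divide by $\alpha_k^2$ and sum, using $\alpha_1=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$:
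\[
\Delta_R\le\frac{2\lambda}{R^2}+\frac{3R}{\lambda b}\le8\epsilon.
\]
Return $w_R$. Case (a) makes one call to Proposition \ref{prop:erm}, with condition number $\kappa$ and $M=\lceil\sqrt\kappa\rceil$. Case (b) makes $R$ calls, with condition number $N/R^2$ and $M=1$.
\end{proof}

\begin{corollary}\label{cor:margin}
Suppose that examples $(x,y)$, with $\|x\|\le1$ and $y=\pm1$, satisfy $y\,x\cdot u\ge\gamma$ for some unit vector $u$. With probability $1-\alpha$ we can find a classifier with error at most $\alpha$, in depth $\gamma^{-1/2}\,\mathrm{polylog}(d/(\alpha\gamma))$ and work polynomial in $d/(\alpha\gamma)$.
\end{corollary}
\begin{proof}
Draw $n$ examples, and consider any distribution on them. For the loss $\max(0,\gamma-y\,x\cdot w)$ we have $F(u)=0$, and the classification error of $w$ is at most $F(w)/\gamma$. Theorem \ref{thm:main}(b) with $R=1$ and $N=O(\gamma^{-2})$ therefore finds a halfspace with error at most $1/4$, with probability at least $1/2$, in depth $\tilde O(\gamma^{-1/2})$. Run $O(\log(n/\alpha))$ copies in parallel and keep the best. With this weak learner, $k=O(\log n)$ rounds of boosting \cite{FS97} give a majority vote that is correct on all $n$ examples. Such votes have VC dimension $O(dk\log k)$, so $n=\tilde O(d/\alpha)$ examples suffice for error $\alpha$.
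\end{proof}

\section{Implementation}\label{sec:impl}
\subsection{Scalar Computations}
The values $\mu_i(s)$ and $\theta\mu_i'(s)$ are the mean and variance of a piecewise exponential density. They have closed forms that are sums over the $M$ pieces, and so cost $O(M)$ work and $\tilde O(1)$ depth. The solution of \eqref{eq:scalar} lies between $0$ and the right side of that equation, which gives a starting interval for bisection. Evaluating $\Res$, a residual or a dissipation thus takes $\tilde O(nd+nM)$ work and $\tilde O(1)$ depth.

\subsection{The Preconditioner}
We subsample $H$, as in subsampled Newton methods \cite{EM15}. For a uniformly random index $i$, the matrix $H^{-1/2}(I+n\bar h_ix_ix_i^\top)H^{-1/2}$ is positive semidefinite with mean $I$. Its norm is at most $1+\eta^2\kappa\le2\sqrt\kappa$. The matrix Chernoff bound \cite{Tro12} says that an average of $q$ independent such matrices has all eigenvalues in $[0.9,1.1]$, except with probability $2d\exp(-\Omega(q/\sqrt\kappa))$. So $q=O(\sqrt\kappa\log Q)$ samples give a $q\times d$ matrix $A$ with $0.9H\preceq I+A^\top A\preceq1.1H$.

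If $d\le q$, we invert $I+A^\top A$ directly. Otherwise we use $(I+A^\top A)^{-1}=I-A^\top(I+AA^\top)^{-1}A$. In both cases the matrix $Z$ to be inverted has order $\min(q,d)$ and eigenvalues in $[1,1+\kappa]$. With $Y=I-Z/(1+\kappa)$,
\[
\frac1{1+\kappa}\prod_{j=0}^{k-1}\big(I+Y^{2^j}\big)=Z^{-1}\big(I-Y^{2^k}\big).
\]
Taking $k=O(\log Q)$ gives inverse polynomial error, and hence a valid $P$. With ordinary matrix multiplication, this costs $\tilde O(q^2d)=\tilde O(\kappa d)$ work and $\tilde O(1)$ depth.

\section{Conclusion}
Linear losses can be minimized in parallel time proportional to the fourth root of the condition number. For smooth losses this requires essentially no more work than SGD. Unlike the method of \cite{CB18}, ours uses shared memory, synchronizes at every step, stores the data, and must know the problem parameters. We have not optimized the constants or run experiments.

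We do not prove that the exponent $1/4$ is optimal. On isotropic data in dimension $\sqrt\kappa$, the standard bounds for accelerated gradient descent and for interior-point methods both equal $\kappa^{1/4}$, so a better exponent would have to beat both there. It also remains open whether depth $\tilde O(N^{1/4})$ is possible with near-linear work for nonsmooth losses.

\small
\normalsize

\appendix
\begin{center}{\Large Supplementary material}\end{center}
Appendices \ref{app:scalar} and \ref{app:stable} prove the two lemmas used by the solver. Appendix \ref{app:vr} treats variance reduction and the norm constraint, and Appendix \ref{app:surrogate} constructs the approximating losses.

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
Drop the index $i$, and let $Z$ have the density that defines $\mu(s)$.

(a) Let $\sigma^2$ and $m_3$ be the second and third central moments of $Z$. Differentiating under the integral gives $\mu'=\sigma^2/\theta\le B^2/\theta$ and $(\sigma^2)'=m_3/\theta$. Every real random variable with a log-concave density satisfies $|m_3|\le2\sigma^3$ \cite{BE15}. So $r=\theta/\sigma$ has $|r'|=|m_3|/(2\sigma^3)\le1$, and $\mu'=\theta/r^2$.

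(b) Let $z_0$ minimize $\psi(z)-sz$, and define the nonnegative convex functions
\[
U(z)=\psi(z)-\psi(z_0)-s(z-z_0),\qquad A(z)=\psi(z)-\psi(z_\circ)-s_\circ(z-z_\circ)+U(z_\circ).
\]
Neither depends on $\theta$. Since $A(z)-U(z)=(s-s_\circ)(z-z_\circ)$, we have $S_\theta=\E A(Z)-\E U(Z)$.

Let $I(a)=\int e^{-aU(z)/\theta}dz$. For $a\ge1$, convexity gives $aU(z_0+y/a)\le U(z_0+y)$, and so $aI(a)\ge I(1)$. Differentiating at $a=1$ yields the familiar bound $\E U(Z)\le\theta$ (compare \cite{KV06}). Hence $S_\theta+\theta\ge\E A(Z)\ge0$. Taking $a=2$ shows that the density at temperature $\theta/2$ is at most twice the density at temperature $\theta$. Therefore $S_{\theta/2}\le2\E A(Z)\le2(S_\theta+\theta)$.\qed

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}
Proposition \ref{prop:energy} gives $V^+\le\poly$. Since $w_\circ$ and $z_\circ$ have polynomial norms by \eqref{eq:kkt}, so do $w,z,w^+,z^+$. Equation \eqref{eq:z} gives
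\begin{align}
s^+=Xw^+-\big(z^+-(1-\eta)z-e_z\big)/\eta,\label{eq:s}
\end{align}
so $\|s^+\|\le\poly$ regardless of $\bar s$.

Let $d_w,d_z,d_s$ be the differences in $w^+,z^+,s^+$ between our candidate and the exact one. Since $\mu$ is increasing, \eqref{eq:dilate} gives $d_s\cdot d_z\ge0$. Subtracting the two copies of \eqref{eq:w}--\eqref{eq:z} yields
\[
\|d_w\|^2+\|d_z\|^2+\eta\,d_s\cdot d_z=e\cdot(d_w,d_z).
\]
Thus $\|(d_w,d_z)\|\le\|e\|$, and \eqref{eq:s} gives $\|d_s\|\le\poly\cdot\|e\|$.

Now suppose that $\|\bar s\|\le\poly$. The dissipation
\[
\Gamma=\tfrac12\|w^+-w\|^2+\tfrac12\|z^+-z\|^2+\eta(s^+-\bar s)\cdot(z^+-\bar z)
\]
is a polynomial in polynomially bounded variables, so $|\Gamma-\Gamma(\eta)|\le\poly\cdot\|e\|$. Finally, regard the exact candidate $(w^+,t)$ for $\eta$ as a candidate for a nearby step size $\eta'$. By \eqref{eq:dilate}--\eqref{eq:z}, its residual and its dissipation change by at most $\poly\cdot|\eta-\eta'|$. The bound just proved then gives $|\Gamma(\eta)-\Gamma(\eta')|\le\poly\cdot|\eta-\eta'|$. The constant is uniform, so this local bound extends to the whole interval.\qed

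\section{Proofs from Section \ref{sec:complexity}}\label{app:vr}
We begin with the standard stability inequality. Let $C$ be differentiable and $\lambda$-strongly convex, and let $g_0,g_1$ be differentiable. If $v_k$ minimizes $C+g_k/n$ over a convex set, then adding the two optimality conditions gives
\begin{align}
\lambda n\|v_0-v_1\|\le\|\nabla g_0(v_0)\|+\|\nabla g_1(v_1)\|.\label{eq:stability}
\end{align}

\begin{proof}[Proof of Proposition \ref{prop:vr}]
Let $u$ minimize $\Phi$ on the ball, and put $\Delta=\Phi(v)-\Phi(u)$. Rename the sampled functions $f_1,\dots,f_n$, and let $f_0$ be an independent draw. Define
\[
\Br_i(w)=f_i(w)-f_i(u)-\nabla f_i(u)\cdot(w-u),\qquad\Omega(w)=\nabla\Phi(u)\cdot(w-u)+\tfrac\lambda2\|w-u\|^2.
\]
On the ball, $\Omega\ge0$ and $\Phi(w)-\Phi(u)=\E\Br_0(w)+\Omega(w)$. Each $\Br_i$ is nonnegative and $\beta$-smooth on $\R^d$, so $\|\nabla\Br_i\|^2\le2\beta\Br_i$.

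Let $\hat\Phi$ be the objective in \eqref{eq:vr}, and let $\xi=\nabla\hat\Phi(u)-\nabla\Phi(u)$. This is a centered average of the vectors $-\nabla\Br_i(v)$, so $\E\|\xi\|^2\le2\beta\Delta/n$. By strong convexity,
\[
\frac1n\sum_{i=1}^n\Br_i(v^+)+\Omega(v^+)+\xi\cdot(v^+-u)=\hat\Phi(v^+)-\hat\Phi(u)\le-\tfrac\lambda2\|v^+-u\|^2.
\]
Writing $a=\E\Br_1(v^+)$, we conclude that $a+\E\Omega(v^+)\le\E\|\xi\|^2/(2\lambda)\le\Delta/16$.

Let $v'$ solve \eqref{eq:vr} with $f_1$ replaced by $f_0$. Apply \eqref{eq:stability} with $\nabla g_k(w)=\nabla\Br_k(w)-\nabla\Br_k(v)$. By symmetry,
\[
\beta\,\E\|v^+-v'\|^2\le\frac{16\beta^2}{\lambda^2n^2}(a+\Delta)\le\frac{a+\Delta}{16}.
\]
Smoothness and $\|\nabla\Br_0\|^2\le2\beta\Br_0$ give $\Br_0(v^+)\le2\Br_0(v')+\beta\|v^+-v'\|^2$. Since $\E\Br_0(v')=a$,
\[
\E\Phi(v^+)-\Phi(u)\le\tfrac{33}{16}\big(a+\E\Omega(v^+)\big)+\tfrac1{16}\Delta\le\tfrac14\Delta.\qedhere
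\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:erm}]
Take $n=\lceil16\kappa\rceil$ and start from $v=0$. On the ball, $\Phi$ is Lipschitz and strongly convex. So by Proposition \ref{prop:vr}, it suffices to perform $\tilde O(1)$ updates \eqref{eq:vr}, each to inverse polynomial expected distance. The batch gradients cost $\tilde O(bd)$ work and $\tilde O(1)$ depth.

Up to a constant, the objective in \eqref{eq:vr} is $\Psi(w)+\frac\lambda2\|w\|^2$. Here $\Psi$ is an average of $n$ losses plus a linear function, and it is $\Lambda$-Lipschitz with $\Lambda=3+3\lambda$. For $\nu\in[\lambda,2\Lambda]$, let $w_\nu$ minimize $\Psi+\frac\nu2\|\cdot\|^2$ over $\R^d$. Divide this objective by $\nu$, and put $\alpha=\sqrt{\beta/(n\nu)}$. The result has the form \eqref{eq:core}, with rows $\alpha x_i$, with $(1,M)$-losses $u\mapsto\ell_i(u/\alpha)/(n\nu)$, and with polynomially bounded $B$. Since $\alpha^2\le\kappa/n$, Theorem \ref{thm:solver} computes $\hat w_\nu$ within $\varepsilon'<1/2$ of $w_\nu$, in depth $\tilde O(\kappa^{1/4})$ and work $\tilde O(\kappa^{5/4}(d+M))$.

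If $\|\hat w_\lambda\|\le1$, return $\hat w_\lambda$. Otherwise, note that $\|w_\nu\|\le\Lambda/\nu$, so $\|\hat w_{2\Lambda}\|\le1$. Also, $\nu\mapsto w_\nu$ is $(\Lambda/\lambda^2)$-Lipschitz by strong convexity. Bisect $[\lambda,2\Lambda]$, keeping a computed norm above $1$ at the left endpoint and at most $1$ at the right. When the interval has length at most $\varepsilon'\lambda^2/\Lambda$, return $\hat w_\nu$ for the right endpoint $\nu$. Then $\|w_\nu\|\ge1-2\varepsilon'$, so every $u$ in the ball satisfies
\[
\Psi(w_\nu)+\tfrac\lambda2\|w_\nu\|^2-\Psi(u)-\tfrac\lambda2\|u\|^2\le\tfrac{\nu-\lambda}2\big(1-\|w_\nu\|^2\big)\le4\Lambda\varepsilon'.
\]
In either case the returned point is feasible and $O(\Lambda\varepsilon')$-suboptimal, and hence within $O(\sqrt{\Lambda\varepsilon'/\lambda})$ of $v^+$. If a call to the solver goes wrong, we still return some point of the ball. This has probability $\tilde O(\varepsilon')$. An inverse polynomial choice of $\varepsilon'$ completes the proof.
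\end{proof}

\section{Proof of Lemma \ref{lem:surrogate}}\label{app:surrogate}
(a) Let $M=\lceil\sqrt{\beta/\epsilon}\rceil$. For $0\le j\le M$, put $u_j=-1+2j/M$ and $z_j=\ell'(u_j)\in[-1,1]$. Since $\ell$ is $\beta$-smooth, the function $\psi_0(z)=\ell^*(z)-z^2/(2\beta)$ is convex. Let $\psi$ interpolate $\psi_0$ linearly between the points $z_j$, and let $\tilde\ell$ be the resulting $(\beta,M)$-loss. As $\psi\ge\psi_0$, we have $\tilde\ell\le\ell$. For $u\in[-1,1]$, choosing $z=z_j$ for the nearest grid point $u_j$ gives
\[
\tilde\ell(u)\ge\ell(u_j)+z_j(u-u_j)\ge\ell(u)-\frac\beta{2M^2}\ge\ell(u)-\epsilon.
\]
The identity $\ell^*(z_j)=z_ju_j-\ell(u_j)$ lets us compute any breakpoint on demand, or all of them in parallel. The slope of $\psi$ beside $z_j$ is determined by the next distinct breakpoint, which we find by bisection. A second bisection locates the piece containing the maximizer $\tilde\ell'(u)$. So a derivative costs $\tilde O(1)$ work.

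(b) Draw $\omega$ uniformly from $[-1,1]$. Let $\tau=\inf\{u\in[-1,1]:\ell'(u)\ge\omega\}$, with $\tau=1$ if the set is empty. For almost every $u\in(-1,1)$,
\[
\frac d{du}\E|u-\tau|=2\Pr(\tau<u)-1=\ell'(u).
\]
So $\E|u-\tau|$ equals $\ell(u)$ on $[-1,1]$ up to a constant. Find $\hat\tau$ within $\epsilon$ of $\tau$ by bisection, and take the Huber loss $\tilde\ell(u)=\max_{|z|\le1}\{z(u-\hat\tau)-\epsilon z^2/2\}$. It differs from $|u-\tau|$ by at most $3\epsilon/2$.\qed

\end{document}
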